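\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Stab}{\mathsf{Stab}_{n,p}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_p}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{An All-or-Nothing Copy Threshold for Every Function\\
of a Uniformly Random Stabilizer State}
\author{Claude}
\date{Autonomous unpublished manuscript}

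\begin{document}
\maketitle

\begin{abstract}
A learner measures $k$ copies of a uniformly random pure stabilizer state
of $n$ qudits of fixed prime dimension $p$. Hayashi and Lu showed that one
particular partial description of the state costs as many copies, to first
order, as the whole state. We prove a converse for every single-valued
function of the state, including every single bit. For $k\le n$, no
collective measurement improves on a blind guess by more than
$13p^{-(n-k-1)/2}$, whereas $n+O(1)$ copies are known to identify the state.
Once $k$ exceeds a constant depending on $p$, some balanced predicate attains
our bound up to a factor depending only on $p$.

We also bound the success exponent of every function of min-entropy at least
$h$, measured in base $p$. If $k/n\to\alpha\in(0,1)$ and $n\ll h\ll n^2$,
the easiest such function is guessed with probability
$p^{-(1+o(1))(1-\alpha)h/2}$. When $h$ has order $n^2$, every such function
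has a positive quadratic exponent, but an example shows that it can be
smaller than the exponent of Hayashi and Lu.

Thus, the absence of a copy-rate discount extends to all single-valued
targets that cannot be guessed blindly, while their converse exponent does
not.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An experimenter who holds copies of an unknown state often wants only one
feature of it. For a stabilizer state, the feature might be the entanglement
entropy across a cut, the dimension of the support in a given basis, or one
entry of a canonical tableau. The whole description of an $n$-qudit
stabilizer state has about $n^2/2$ digits and can be learned from $n+O(1)$
copies \cite{HL,CCLW}. We ask whether there is any feature of a random
stabilizer state that can be learned sooner.

Hayashi and Lu \cite{HL} answered this question for one family of features.
Their learner is given $n-m$ commuting Pauli observables and must report $m$
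complementary stabilizers with their eigenvalues. For $m=\beta n+o(n)$ with
$\beta>0$, they proved that success vanishes whenever $k/n\to\alpha<1$. On
generic inputs it is at most $p^{-J(\alpha,\beta)n^2+o(n^2)}$, where
\begin{equation}
 J(\alpha,\beta)=
 \begin{cases}
 \beta(1-\alpha-\beta/2),&\beta\le1-\alpha,\\
 (1-\alpha)^2/2,&\beta\ge1-\alpha.
 \end{cases}
 \label{eq:J}
\end{equation}
Their proof uses the fact that, in suitable coordinates, the target is a
quotient of an abelian group. They stress that the conclusion is specific to
this target, and they leave the case $m=o(n)$ open.

Our first theorem removes both the algebraic structure and the size
assumption. Let $t$ be any function of a uniformly random stabilizer state.
With $k\le n$ copies, the probability of guessing $t$ exceeds the blind
value by at most $13p^{-(n-k-1)/2}$. Likewise, the copies remove at most a
fraction $169p^{-(n-k-1)}$ of the variance of any real function. The learner
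therefore passes from having almost no advantage on any function to knowing
all of them within a bounded number of copies. For $k$ above a constant, the
order $p^{-(n-k)/2}$ is attained. The theorem also covers other priors. Each
base-$p$ digit of collision entropy missing from the prior lowers the
threshold by at most one copy, and this is optimal up to an additive
constant.

Our second theorem concerns targets whose blind success probability is at
most $p^{-h}$. For $0<\alpha<1$ and $n\ll h\ll n^2$, the smallest success
exponent among all such targets is $(1+o(1))(1-\alpha)h/2$. This is half of
what Eq.~\eqref{eq:J} suggests for small $\beta$. The extremal example is
again a partial stabilizer-learning task: report the first subgroup on a
public list that stabilizes the input. At the quadratic scale, the same
example has exponent at most $J(\alpha,\beta/2)$ when
$\beta<\min\{\alpha,2(1-\alpha)\}$. We prove a positive lower bound on the
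exponent at that scale, but do not determine its exact value.

The sharpest earlier copy bounds concern the complete label. For qubits,
Chang, Caro, Larocca and West \cite{CCLW} showed that identification with
error $\delta<1/8$ takes $n+\log_2(1/\delta)+O(1)$ copies. Hayashi and Lu
\cite{HL2} then computed the optimal success probability for $k=n+O(1)$.
Cloning also requires linearly many copies \cite{BCM}. These statements are
compatible with some bit of the label being easy to learn, and we know of no
earlier converse for arbitrary functions. The property of hiding all
functions of a high-entropy input is called entropic security in
cryptography \cite{RW,DS}, and the phrase ``all-or-nothing'' comes from
statistics \cite{RXZ}. The hiding fingerprints of Gavinsky and Ito \cite{GI}
have small accessible information. Stabilizer copies do not: Bell sampling
yields a random stabilizer direction from a constant number of qubit copies
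\cite{Mon}. For the same reason, our converse needs the target to be
single-valued.

The proof starts from the moment expansion of quadratic phase states used in
\cite{HL,CCLW}. From \cite{HL} we also take the device of revealing a random
transverse frame and a count of subspaces by their radicals. An arbitrary
target has no symmetry, so we do not look for its optimal measurement.
Instead, Personick's bound for quantum Bayesian estimation \cite{Per} controls
all measurements and all targets by one Fourier multiplier. We bound this
multiplier by the probability that a random Gram matrix keeps rank at most
$k$ after a fixed shift. For the exponent, we show that a target of high
entropy has little Fourier weight on shifts of low rank. The matching
examples use a Gauss sum and random translates of one projector.

Section~\ref{sec:main} defines the tasks and states the theorems.
Section~\ref{sec:frames} introduces frames and moments, and
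Section~\ref{sec:finite} proves the finite-size estimates.
Section~\ref{sec:converse} derives the converses, and
Section~\ref{sec:direct} constructs the examples and completes the proofs.

\section{Operational tasks and main theorems}
\label{sec:main}

\subsection{Targets and performance criteria}

Let $\Stab$ be the set of pure stabilizer states of $n$ qudits of prime
dimension $p$, so that $|\Stab|=p^n\prod_{i=1}^n(p^i+1)$. A state $x$ has
density operator $\rho_x$ and Lagrangian stabilizer subspace
$L_x\subseteq\F_p^{2n}$. We write $X$ for a uniform element of $\Stab$.

A \emph{target} is any map $t$ from $\Stab$ to a finite set. Its optimal
success probability under a prior $\pi$ is
\[
 P_\pi^{(k)}(t):=\max_{\{M_a\}}\sum_x\pi(x)\Tr[M_{t(x)}\rho_x^{\otimes k}],
\]
where the maximum is over all collective POVMs. The blind value
$P_\pi^{(0)}(t)$ is the largest probability of a fiber of $t$. We omit $\pi$
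when it is uniform. The \emph{deficiency} of a prior is
\[
 \Delta(\pi):=\log_p\Bigl(|\Stab|\sum_x\pi(x)^2\Bigr).
\]
For example, the uniform prior on a subset of density $p^{-\Delta}$ has
deficiency $\Delta$.

We recall the known direct bound. For $k\ge n+2$, one POVM identifies every
$x\in\Stab$ with error $O(p^{-(k-n-1)})$ \cite[Section~10]{HL}. Hence
$P_\pi^{(k)}(t)\to1$ as $k-n\to+\infty$, uniformly in $t$ and $\pi$.

\subsection{Main theorems}

Put
\begin{equation}
 \varepsilon_{n,k}:=13\,p^{-(n-k-1)/2}.
 \label{eq:eps}
\end{equation}
We have not tried to optimize the numerical constants.

\begin{theorem}[All-or-nothing threshold for single-valued targets]
\label{thm:main}
Fix a prime $p$. In (1) and (2), let $1\le k\le n$.

\hd{(1) Estimation converse.}
Let $Z$ be the outcome of a finite-outcome POVM on $\rho_X^{\otimes k}$.
Every map $F$ from $\Stab$ to a Euclidean space satisfies
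\begin{equation}
 \E\bigl\|\E[F(X)\mid Z]-\E F(X)\bigr\|^2
 \le\varepsilon_{n,k}^2\;\E\bigl\|F(X)-\E F(X)\bigr\|^2.
 \label{eq:variance}
\end{equation}

\hd{(2) Exact-learning converse.}
Every target $t$ and every prior $\pi$ satisfy
\begin{equation}
 P_\pi^{(k)}(t)\le P_\pi^{(0)}(t)+p^{\Delta(\pi)/2}\,\varepsilon_{n,k}.
 \label{eq:guess}
\end{equation}

\hd{(3) Sharpness in the copy number.}
There are constants $c_p>0$ and $k_p$ such that, whenever $k_p\le k\le n$,
some target $t:\Stab\to\{\pm1\}$ has
\[
 P^{(0)}(t)=\tfrac12,\qquad P^{(k)}(t)\ge\tfrac12+c_p\,p^{-(n-k)/2}.
\]

\hd{(4) Sharpness in the deficiency.}
For every integer $5\le\Delta\le n$, there are a prior with
$\Delta(\pi)\le\Delta$ and a target with $P_\pi^{(0)}(t)\le1/7$ such that
$P_\pi^{(n-\Delta+3+c)}(t)\ge1-p^{-c}$ for all integers $c\ge0$.
\end{theorem}

Part (1) also applies to the task of \cite{HL}, including its exceptional
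inputs. In that task, an isotropic subspace $W$ of dimension $n-m$ is fixed.
A report is an $m$-dimensional isotropic subspace $K\subseteq W^\perp$ with
$K\cap W=\{0\}$, together with joint eigenvalues $\eta$. Its verification
score is $\Tr[\Pi_{K,\eta}\rho_x]$, where $\Pi_{K,\eta}$ is the joint
eigenprojector. The report is exactly correct when this score is one.

\begin{corollary}[Fixed commuting constraints]
\label{cor:fixedW}
For all $1\le m\le n$ and $1\le k\le n$, the optimal exact success
probability and verification score, in the worst case or under the uniform
prior, are at most $p^{-m}+\varepsilon_{n,k}$.
\end{corollary}

The score $p^{-m}$ is achievable without copies. For $m$ linear in $n$ and
copy rate below one, the corollary replaces the verification bound
$p^{-\sqrt n+O(1)}$ of \cite[Section~9]{HL} by an exponentially small one.

For $0\le h\le\log_p|\Stab|$, define the success probability of the easiest
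target of min-entropy at least $h$ by
\[
 \mathcal P(n,k,h):=\max\{P^{(k)}(t):P^{(0)}(t)\le p^{-h}\}.
\]
Also put $h_m:=(n+1)m-m(m-1)/2$. The frame-assisted target of \cite{HL} with
$m$ stabilizers takes $p^{h_m}$ equally likely values.

\begin{theorem}[Success exponent of the easiest target]
\label{thm:exponent}
Fix a prime $p$, and let $1\le k\le n$.

\hd{(1) Finite converse.}
For every integer $j$ with $1\le j\le h/(n+1+\sqrt{2h})-2$,
\begin{equation}
 \mathcal P(n,k,h)\le38\sqrt n\;p^{-\frac12[\,j(n-k)-j(j+1)/2\,]}.
 \label{eq:exp-converse}
\end{equation}

\hd{(2) Finite direct bound.}
There is a constant $C_p$ such that, for every integer $j$ with
$1\le j\le n-k$ and $2j<k$,
\begin{equation}
 \mathcal P(n,k,h_{2j})\ge p^{-j(n-k)+j^2/2-C_pn}.
 \label{eq:exp-direct}
\end{equation}

\hd{(3) Exact subquadratic exponent.}
If $k/n\to\alpha\in(0,1)$, $h/n\to\infty$ and $h/n^2\to0$, then
\[
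 -\frac1h\log_p\mathcal P(n,k,h)\longrightarrow\frac{1-\alpha}2.
\]
\end{theorem}

To compare these bounds with Eq.~\eqref{eq:J}, let $k/n\to\alpha<1$. If
$h/n^2\to\gamma>0$, then part (1) with
$j/n\to\min\{1-\alpha,\gamma/(1+\sqrt{2\gamma})\}$ gives
\[
 \mathcal P(n,k,h)\le
 p^{-\frac12J\left(\alpha,\,\gamma/(1+\sqrt{2\gamma})\right)n^2+o(n^2)}.
\]
If $m=\beta n+o(n)$ is even and $0<\beta<\min\{\alpha,2(1-\alpha)\}$, then
part (2) gives
\[
 \mathcal P(n,k,h_m)\ge p^{-J(\alpha,\beta/2)n^2-o(n^2)},
 \qquad J(\alpha,\beta/2)<J(\alpha,\beta).
\]
Thus quadratic decay follows from the entropy of the target alone, whereas
the value $J(\alpha,\beta)$ does not.

\section{Auxiliary frames and the moment expansion}
\label{sec:frames}

Unless stated otherwise, $1\le k\le n$ and $s:=n-k$.

\subsection{Counting conventions}

Let $\omega=e^{2\pi i/p}$ and $\kappa:=\prod_{i\ge1}(1-p^{-i})$, so that
$\kappa^{-2}<12$. For every integer $a$ write $\binom a2=a(a-1)/2$. We use
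the following standard facts.
\begin{enumerate}
\item[(F1)] The number of $b$-dimensional subspaces of $\F_p^a$ satisfies
$p^{b(a-b)}\le\gb ab\le\kappa^{-1}p^{b(a-b)}$. For $b\le a$, a uniform
$a\times b$ matrix has rank $b$ with probability at least $\kappa$.
\item[(F2)] A uniform symmetric matrix has corank at least $c$ with
probability at most $\kappa^{-1}p^{-c(c+1)/2}$. This follows from (F1) by a
union bound over $c$-dimensional subspaces of the kernel.
\item[(F3)] $\sum_{a\in\mathbb Z}p^{-\binom a2}<3.3$.
\item[(F4)] A homogeneous quadratic polynomial in $a\ge3$ variables over
$\F_p$ has at least $p^{a-2}$ zeros, by Warning's theorem
\cite[Chapter~6]{LN}. It therefore has at least $p^{a-3}$ nonzero zeros.
\end{enumerate}
The \emph{radical} of a subspace $C$ for a symmetric bilinear form consists
of the vectors in $C$ orthogonal to all of $C$. The subspace is
\emph{totally isotropic} if it equals its radical. Outside the phase space
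$\F_p^{2n}$, the symbol $\perp$ refers to the dot product.

Let $R$ be a matrix with kernel $C$, let $\Gamma$ be invertible and
symmetric, and let $u$ be the dimension of the radical of $C$ for the form
$\Gamma^{-1}$. Then
\begin{equation}
 \rank(R\Gamma R^T)=\rank R-u.
 \label{eq:gram-rank}
\end{equation}
Indeed, $R^T$ has image $C^\perp$, and $\Gamma$ maps the kernel of $R\Gamma$
on $C^\perp$ bijectively onto that radical.

\subsection{Conditioning on a random frame}

For a Lagrangian $L'$, let $\mathsf S(L'):=\{x:L_x\cap L'=\{0\}\}$. These
families are Clifford equivalent, and each has density
$\prod_{i=1}^n(1+p^{-i})^{-1}>1/3$ in $\Stab$. Given $X$, choose $L'$
uniformly among the Lagrangians transverse to $L_X$, independently of the
measurement. Then $L'$ is uniform, and $X$ is uniform on $\mathsf S(L')$
given $L'$. The next lemma shows that revealing $L'$ says almost nothing
about any fixed function.

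\begin{lemma}[Leakage of the frame]
\label{lem:frame}
If $f:\Stab\to\mathbb R$ has mean zero, then
$\E\bigl[\E[f(X)\mid L']^2\bigr]\le p^{-2n}\,\E f(X)^2$.
\end{lemma}
\begin{proof}
Join two Lagrangians when they are transverse. This regular graph has
eigenvalues $(-1)^rp^{\binom{n-r}2+\binom r2+n-r}$ for $0\le r\le n$, and the
eigenspace for $r=0$ consists of the constants \cite[Eq.~(3.2)]{Ihr}. After
division by the degree, the other eigenvalues have modulus
$p^{-r(n+1-r)}\le p^{-n}$. The function $\E[f(X)\mid L']$ is obtained by
applying the normalized adjacency operator to $L\mapsto\E[f(X)\mid L_X=L]$.
The latter function has mean zero and second moment at most $\E f(X)^2$.
\end{proof}

\subsection{Phase functions and the Gram map}

Let $G=G_n$ be the multiplicative group of unit-modulus functions $g$ on
$\F_p^n$ such that
\begin{equation}
 g(y+y')=g(y)g(y')\,\omega^{y^TA_gy'}
 \label{eq:phase}
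\end{equation}
for some symmetric matrix $A_g$. Explicitly,
\[
 g(y)=\omega^{\frac12y^TAy+b^Ty}\quad(p\text{ odd}),\qquad
 g(y)=i^{\sum_aA_{aa}y_a}(-1)^{\sum_{a<a'}A_{aa'}y_ay_{a'}+b^Ty}\quad(p=2),
\]
with $(A,b)\in\Sym_n(\F_p)\times\F_p^n$. In the exponent of $i$, bits are
read as integers. Thus $|G|=p^{n(n+3)/2}$. The vectors
$\ket{\psi_g}=p^{-n/2}\sum_yg(y)\ket y$ list each state transverse to the
vertical Lagrangian exactly once \cite[Sections~4 and~5]{HL}. A Clifford
unitary therefore identifies each $\mathsf S(L')$ with $G$.

For a subspace $C$ with radical $C_0$ under $A_g$, we have the Gauss-sum
bound
\begin{equation}
 \bigl|\E_{y\in y_0+C}\,g(y)\bigr|^2\le|C_0|/|C|.
 \label{eq:gauss}
\end{equation}
Indeed, the left side equals
$\E_{y'\in C}\,g(y')\,\E_{y\in y_0+C}\,\omega^{y^TA_gy'}$, and the inner
average vanishes unless $y'\in C_0$.

Write the character group $\widehat G$ additively. The functions
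$g_{u,v}(y)=\omega^{(u^Ty)(v^Ty)}$ belong to $G$ and depend symmetrically and
biadditively on $(u,v)$. Hence there is a homomorphism
$Q:\widehat G\to\Sym_n(\F_p)$, the \emph{Gram map}, defined by
\[
 z(g_{u,v})=\omega^{u^TQ(z)v}.
\]
Put $\ell(g):=b$ for odd $p$ and $\ell(g):=\operatorname{diag}A$ for $p=2$.
This is a homomorphism from $G$ onto $\F_p^n$. It defines $p^n$ distinct
characters
\begin{equation}
 \chi_v(g):=\omega^{v^T\ell(g)}=
 \begin{cases}
 \bigl(g(v)/g(-v)\bigr)^{(p+1)/2},&p\text{ odd},\\
 g(v)^2,&p=2.
 \end{cases}
 \label{eq:chi}
\end{equation}
They are trivial on the subgroup generated by the functions $g_{u,v}$, which
has order $p^{n(n+1)/2}$. Comparing orders shows that $Q$ is surjective and
\begin{equation}
 \ker Q=\{\chi_v:v\in\F_p^n\}.
 \label{eq:kerQ}
\end{equation}

For a subspace $U\subseteq\F_p^n$ of dimension $d$, let $H_U$ be the subgroup
of functions in $G$ that are invariant under translation by $U$. It is the
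group of phase functions on $\F_p^n/U$, so $|G/H_U|=p^{h_d}$. By
Eq.~\eqref{eq:phase}, $g\in H_U$ implies $U\subseteq\ker A_g$.

\subsection{Moments of full rank}

The \emph{moment} of a matrix $Y=(y_1\,\cdots\,y_k)\in\F_p^{n\times k}$ is the
character $\Phi(Y):g\mapsto g(y_1)\cdots g(y_k)$. It satisfies
$Q(\Phi(Y))=YY^T$. Let $\nu$ be the distribution of $\Phi(Y)$ for uniform
$Y$. For $\nu(z)>0$, let $\ket z$ be the normalized sum of the computational
basis vectors with moment $z$. These vectors are orthonormal, and
\begin{equation}
 \ket{\Psi_g}:=\ket{\psi_g}^{\otimes k}=\sum_z\sqrt{\nu(z)}\,z(g)\ket z,
 \qquad
 \E_g\ket{\Psi_g}\bra{\Psi_g}=\sum_z\nu(z)\ket z\bra z.
 \label{eq:moment}
\end{equation}

Put $\Omega:=\{\Phi(Y):\rank Y=k\}$. The matrix $YY^T$ has rank $k$ exactly
when $Y$ does, and then the two have the same column space. Hence every
$z\in\Omega$ determines a $k$-dimensional column space $V(z)$, and
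$\theta:=\nu(\Omega)\ge\kappa$. The group $\GL_n(\F_p)$ acts on $\widehat G$
by $(Rz)(g)=z(g\circ R)$, so that $R\Phi(Y)=\Phi(RY)$. This action is
transitive on $\Omega$. Therefore $\nu$ is constant on $\Omega$, and the
nonempty fibers of $Q|_\Omega$ have a common size $D$.

\begin{lemma}[Full-rank moments]
\label{lem:omega}
Put $a_p:=\kappa^3/(4p)$.
\hd{(1)} If $z\in\Omega$ and $\nu(z+\chi_v)>0$, then $v\in V(z)$.
\hd{(2)} We have $D\ge a_pp^k$ and $|\Omega|\ge a_p|G|\,p^{-s(s+3)/2}$.
\end{lemma}
\begin{proof}
For (1), the two moments have the same Gram matrix, so both arise from
matrices with column space $V(z)$. Suppose that $v\notin V(z)$, and choose
$u\in V(z)^\perp$ with $u^Tv=1$. Take $g(y)=\omega^{u^Ty}$ for odd $p$. For
$p=2$, take $g(y)=1$ when $u^Ty=0$ and $g(y)=i$ otherwise. In both cases
$g\in G$ equals one on $V(z)$, and $\ell(g)=u$. Both moments take the value
one at $g$, whereas $\chi_v(g)=\omega$. This is a contradiction.

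For (2), first let $n=k$, and write $\Omega_k$ for $\Omega$ in this case.
Parseval's identity gives $\sum_z\nu(z)^2=\E_g|\E_yg(y)|^{2k}$. Fix $A_g$ of
rank $r$. The corresponding $p^k$ numbers $|\E_yg(y)|^2$ sum to one, and each
is at most $p^{-r}$ by Eq.~\eqref{eq:gauss}. Their $k$th powers therefore sum
to at most $p^{-(k-1)r}$. By (F2), at most $\kappa^{-1}p^{kr-\binom r2}$
symmetric matrices have rank $r$. Since $r-\binom r2=1-\binom{r-1}2$, (F3)
gives
\[
 \frac{\kappa^2}{|\Omega_k|}\le\sum_z\nu(z)^2
 \le\frac1{\kappa|G_k|}\sum_rp^{r-\binom r2}\le\frac{4p}{\kappa|G_k|}.
\]
Thus $|\Omega_k|\ge a_pp^{k(k+3)/2}$.

For general $n$, restriction of phase functions to a $k$-dimensional subspace
$V$ is a surjection onto a copy of $G_k$. The moments in $\Omega$ with column
space $V$ are consequently in bijection with $\Omega_k$. They have at most
$p^{k(k+1)/2}$ Gram matrices, so $D\ge a_pp^k$. Finally,
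$|\Omega|=\gb nk|\Omega_k|\ge a_pp^{ks+k(k+3)/2}=a_p|G|\,p^{-s(s+3)/2}$.
\end{proof}

\section{Finite-size estimates}
\label{sec:finite}

In this section $g$ is uniform on $G$, and
$\widehat f(\xi):=\E_gf(g)\overline{\xi(g)}$ for $\xi\in\widehat G$.

\subsection{One multiplier for all measurements}

Define
\[
 \lambda(\xi):=\sum_{z:\,\nu(z)>0}
 \frac{2\nu(z)\nu(z+\xi)}{\nu(z)+\nu(z+\xi)}.
\]
A harmonic mean is at most the arithmetic mean, and at most twice either
argument. Hence
\begin{equation}
 \lambda(\xi)\le1,\qquad
 \lambda(\xi)\le2\Pr_Y\{\nu(\Phi(Y)+\xi)>0\}.
 \label{eq:lambda-support}
\end{equation}
The following lemma is Personick's bound \cite{Per} for the present ensemble.
We include its short proof.

\begin{lemma}[Multiplier bound]
\label{lem:multiplier}
Let $Z$ be the outcome of a POVM $\{M_a\}$ on $\ket{\Psi_g}$. Every
$f:G\to\mathbb R$ satisfies
\[
 \E\bigl[\E[f(g)\mid Z]^2\bigr]\le\sum_\xi\lambda(\xi)\,|\widehat f(\xi)|^2.
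\]
\end{lemma}
\begin{proof}
Put $\phi(a):=\E[f(g)\mid Z=a]$, with value zero on outcomes that never
occur. Let $O:=\sum_a\phi(a)M_a$ and $O_{zz'}:=\bra zO\ket{z'}$. Since
$\sum_a(\phi(a)I-O)M_a(\phi(a)I-O)\ge0$, we have
$\sum_a\phi(a)^2M_a\ge O^2$. Equation~\eqref{eq:moment} now gives
\begin{align*}
 \E\phi(Z)^2&\ge\sum_z\nu(z)\bra zO^2\ket z
 \ge\sum_{z,z'}\frac{\nu(z)+\nu(z')}2\,|O_{zz'}|^2,\\
 \E\phi(Z)^2&=\E f(g)\phi(Z)
 =\sum_{z,z'}\sqrt{\nu(z)\nu(z')}\,O_{zz'}\,\widehat f(z-z').
\end{align*}
Apply Cauchy--Schwarz to the second line with the weights in the first. This
yields
$(\E\phi(Z)^2)^2\le\E\phi(Z)^2\cdot\sum_\xi\lambda(\xi)|\widehat f(\xi)|^2$.
\end{proof}

\subsection{Shifted Gram matrices}

Every occurring moment has Gram rank at most $k$. We show that a fixed
nonzero shift rarely preserves this constraint.

\begin{lemma}[Rank of a shifted Gram matrix]
\label{lem:shift}
Let $j\ge1$, and let $B\in\Sym_n(\F_p)$ have rank $r\ge2j-1$. For uniform
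$Y\in\F_p^{n\times k}$,
\[
 \Pr\{\rank(YY^T+B)\le k\}\le80\,p^{-js+\binom{j+1}2}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Reduction to a kernel.}
Write $B=Y_0\Gamma_0Y_0^T$, where $Y_0\in\F_p^{n\times r}$ has rank $r$ and
$\Gamma_0$ is invertible and symmetric. Put $R=(Y\ Y_0)$,
$\Gamma=I_k\oplus\Gamma_0$ and $N=k+r$. Then $YY^T+B=R\Gamma R^T$. Let
$c=\dim\ker R$, let $u$ be the dimension of the radical of $\ker R$ for
$\Gamma^{-1}$, and put
\[
 e:=n-\rank R=s-r+c\ge0.
\]
By Eq.~\eqref{eq:gram-rank}, the event in question is $c+u\ge r$, or
equivalently $e+u\ge s$. Since $u\le c$, it forces $c\ge j$.

\hd{Step 2: Counting the kernels.}
We count subspaces by their radicals, as in \cite[Section~8]{HL}. In an
ordered basis of a totally isotropic subspace of $\F_p^N$, the $i$th vector
is orthogonal to its predecessors and has at most $p^{N-i+1}$ choices.
Dividing by $|\GL_u(\F_p)|\ge\kappa p^{u^2}$ leaves at most
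$\kappa^{-1}p^{u(N-u)-\binom u2}$ possible radicals. The kernel lies between
its radical and the $\Gamma^{-1}$-orthogonal complement of the radical. This
leaves at most $\gb{N-2u}{c-u}$ further choices. By (F1), the number of
possible kernels is at most $\kappa^{-2}p^{c(N-c)-\binom u2}$.

A fixed $c$-dimensional subspace that meets $\{0\}\oplus\F_p^r$ nontrivially
cannot lie in $\ker R$. For any other such subspace, containment in $\ker R$
prescribes $Y$ on $c$ independent vectors and has probability $p^{-nc}$.
Hence the pair $(c,u)$ occurs with probability at most
$\kappa^{-2}p^{-ce-\binom u2}$.

\hd{Step 3: Summation.}
Since $ce\ge je$ on the event, its probability is at most
\[
 \kappa^{-2}\sum_{u\ge0}p^{-\binom u2}\sum_{e\ge s-u}p^{-je}
 \le2\kappa^{-2}p^{-js}\sum_{u\ge0}p^{ju-\binom u2}.
\]
Finally, $ju-\binom u2=\binom{j+1}2-\binom{u-j}2$. The claim follows from
(F3) and $2\cdot12\cdot3.3<80$.
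\end{proof}

For $j\ge0$, put
\[
 \lambda_j:=160\,p^{-js+\binom{j+1}2}.
\]

\begin{proposition}[Decay of the multiplier]
\label{prop:decay}
If $\rank Q(\xi)\ge2j-1$, then $\lambda(\xi)\le\lambda_j$. Moreover,
$\lambda(\xi)\le\lambda_1=160p^{1-s}$ for every $\xi\ne0$.
\end{proposition}
\begin{proof}
The first assertion is trivial for $j=0$. For $j\ge1$, it follows from
Eq.~\eqref{eq:lambda-support} and Lemma~\ref{lem:shift} with $B=Q(\xi)$. By
Eq.~\eqref{eq:kerQ}, it remains to treat $\xi=\chi_v$ with $v\ne0$. If
$\nu(\Phi(Y)+\chi_v)>0$, then $v,y_1,\ldots,y_k$ are linearly dependent, by
Lemma~\ref{lem:omega}(1). This has probability at most
$\sum_{i=1}^kp^{i-n}\le2p^{-s}$, so $\lambda(\chi_v)\le4p^{-s}$.
\end{proof}

\subsection{Fourier weight on shifts of low rank}

For a partition $\{S_a\}$ of $G$, put
$w(\xi):=\sum_a|\widehat{\mathbf 1_{S_a}}(\xi)|^2$. By Parseval's identity,
$w$ is a probability distribution on $\widehat G$. We bound its mass on
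low ranks by covering those characters with the duals of the quotients
$G/H_U$. These quotients are the partial labels of \cite{HL}.

\begin{lemma}[Low-rank weight of a fine partition]
\label{lem:level}
Suppose that $|S_a|\le3p^{-h}|G|$ for all $a$. If $i\ge0$ and
$d:=i+2\le\min\{n,\sqrt{2h}\}$, then
\[
 w\{\xi:\rank Q(\xi)\le2i\}\le4(n+1)\,p^{d(n+1+\sqrt{2h})-h}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: A covering.}
We claim that every $\xi$ with $r:=\rank Q(\xi)\le2i$ is trivial on some
$H_U$ with $\dim U=d$. Let $C$ be a maximal totally isotropic subspace for
$Q(\xi)$. It contains $\ker Q(\xi)$, say with codimension $b$. The
$Q(\xi)$-orthogonal complement of $C$, taken modulo $C$, has dimension $r-2b$
and has no nonzero isotropic vector. By (F4), $r-2b\le2$. Hence
$U_0:=C^\perp$ has dimension $r-b\le i+1$.

The linear forms on $\F_p^n/U_0$ are the elements of $C$. The restriction of
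$\xi$ to $H_{U_0}$ therefore has Gram matrix zero. By Eq.~\eqref{eq:kerQ} for
this quotient space, the restriction is given by the last expression in
Eq.~\eqref{eq:chi} for some $v$. It is thus trivial on every function that is
also invariant under translation by $v$. Any $d$-dimensional $U$ containing
$U_0$ and $v$ proves the claim.

\hd{Step 2: A collision count.}
Let $g,g'$ be independent and uniform, and let $\mathsf C$ be the event that
they lie in the same part. By character orthogonality, the $w$-mass of the
characters trivial on $H_U$ equals
$|G/H_U|\Pr\{\mathsf C,\ g/g'\in H_U\}$. Here $|G/H_U|\le p^{(n+1)d}$. If
$A_{g/g'}$ has corank $c$, then $g/g'\in H_U$ for at most $p^{cd}$ subspaces
$U$ of dimension $d$. Moreover, $\Pr(\mathsf C)\le3p^{-h}$, and $A_{g/g'}$ is
a uniform symmetric matrix. Summing over $U$ and using (F2), we obtain
\[
 w\{\xi:\rank Q(\xi)\le2i\}
 \le p^{(n+1)d}\sum_{c=0}^np^{cd}\min\{3p^{-h},\,4p^{-c^2/2}\}.
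\]
Each summand is at most $4p^{d\sqrt{2h}-h}$. For $c\le\sqrt{2h}$, use the
first entry of the minimum. For larger $c$, use the second entry and the fact
that $cd-c^2/2$ decreases for $c\ge d$.
\end{proof}

\section{Converse}
\label{sec:converse}

\subsection{Arbitrary targets}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1) and (2)]
\textbf{Part (1).}
Both sides of Eq.~\eqref{eq:variance} are sums over coordinates, so it
suffices to treat a real function $f$ of mean zero. With the random frame
$L'$ of Section~\ref{sec:frames},
\begin{align*}
 \E\bigl[\E[f\mid Z]^2\bigr]
 &\stackrel{(a)}{\le}\E\bigl[\E[f\mid Z,L']^2\bigr]\\
 &\stackrel{(b)}{\le}\E\bigl[\E[f\mid L']^2\bigr]+\lambda_1\E f^2
 \stackrel{(c)}{\le}(p^{-2n}+160p^{1-s})\,\E f^2.
\end{align*}
Step (a) is Jensen's inequality. For (b), apply Lemma~\ref{lem:multiplier}
on $\mathsf S(L')$. The term $\xi=0$ is the squared conditional mean, and
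the other terms are bounded by Proposition~\ref{prop:decay} and Parseval's
identity. Step (c) is Lemma~\ref{lem:frame}. The final factor is at most
$169p^{1-s}=\varepsilon_{n,k}^2$.

\hd{Part (2).}
Define a vector with one coordinate for each target value by
$F_a(x):=|\Stab|\,\pi(x)\mathbf 1\{t(x)=a\}$. Then
$\E\|F\|^2=p^{\Delta(\pi)}$ and $\max_a\E F_a=P_\pi^{(0)}(t)$. Let $Z$ be the
learner's report on the uniform input $X$. Its success probability under
$\pi$ equals
\[
 \E F_Z(X)\le\max_a\E F_a+\E\bigl\|\E[F\mid Z]-\E F\bigr\|.
\]
Part (1) and Cauchy--Schwarz bound the last term by
$p^{\Delta(\pi)/2}\varepsilon_{n,k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixedW}]
All four quantities are at most the optimal average verification score. Let
$P_v$ be a Pauli operator with direction $v$, and put
$F_v(x):=\Tr[P_v\rho_x]$ for $v\in W^\perp\setminus\{0\}$. We regard this
complex vector as a real one. The average state is maximally mixed, so
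$\E F=0$. A fixed nonzero vector lies in $L_X$ with probability $1/(p^n+1)$,
so $\E\|F\|^2=(p^{n+m}-1)/(p^n+1)\le p^m$. The score of a report is
\[
 \Tr[\Pi_{K,\eta}\rho_x]
 =p^{-m}+p^{-m}\sum_{v\in K\setminus\{0\}}\overline{\eta(v)}F_v(x).
\]
The sum is the inner product of $F(x)$ with a vector that depends only on the
report and has norm at most $p^{m/2}$. Condition on the report and apply
Eq.~\eqref{eq:variance}. The expected score is at most
$p^{-m}+p^{-m}\,p^{m/2}\,\varepsilon_{n,k}\,p^{m/2}$.
\end{proof}

\subsection{Targets of high entropy}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(1)]
Let $P^{(0)}(t)\le p^{-h}$. It suffices to bound the success probability
conditional on each value of $L'$. The family $\mathsf S(L')$ has density
above $1/3$, so the fibers of $t$ induce a partition $\{S_a\}$ of $G$ with
$|S_a|\le3p^{-h}|G|$. By Cauchy--Schwarz and Lemma~\ref{lem:multiplier}, the
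conditional success probability $P$ satisfies
\[
 P^2\le\sum_a\E\bigl[\Pr\{g\in S_a\mid Z\}^2\bigr]
 \le\sum_\xi\lambda(\xi)w(\xi).
\]

Put $N:=n+1+\sqrt{2h}$, so that $(j+2)N\le h$. Since
$h\le\log_p|\Stab|\le(n+1)^2$, every $0\le i<j$ satisfies
$i+2\le\min\{n,\sqrt{2h}\}$. Lemma~\ref{lem:level} gives
\[
 w\{\xi:\rank Q(\xi)\le2i\}\le4(n+1)\,p^{-(j-i)N}.
\]
Group the characters according to $i=\lceil\rank Q(\xi)/2\rceil$, and merge
all groups with $i\ge j$. Proposition~\ref{prop:decay}, together with
$\lambda_i\le\lambda_jp^{(j-i)s}$ and $N\ge s+1$, yields
\[
 P^2\le\lambda_j+4(n+1)\sum_{i=0}^{j-1}\lambda_ip^{-(j-i)N}
 \le(4n+5)\lambda_j\le1440\,n\,p^{-js+\binom{j+1}2}.
\]
Taking square roots proves Eq.~\eqref{eq:exp-converse}.
\end{proof}

\section{Direct bounds and proofs of the main theorems}
\label{sec:direct}

\subsection{A predicate that attains the converse}

A fiber of the Gram map on $\Omega$ retains coherence along $k$ linear
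functionals of $\ell(g)$. A nondegenerate quadratic phase of $\ell(g)$
typically has bias of order $p^{-s/2}$ once $k$ such functionals are fixed.
This suggests the following example.

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Let $g_\star\in G$ have parameters $A=I$ and $b=0$, and put
$f(g):=g_\star(\ell(g))$. For a function $f'$ on $G$, write
$\Theta(f'):=\E_gf'(g)\ket{\Psi_g}\bra{\Psi_g}$. By Eq.~\eqref{eq:gauss} and
Parseval's identity,
\begin{equation}
 \bigl|\E_{y\in\F_p^n}\,g_\star(y)\omega^{v^Ty}\bigr|=p^{-n/2}
 \qquad(v\in\F_p^n).
 \label{eq:flat}
\end{equation}

\hd{Step 1: One Gram block.}
Consider a fiber of $Q|_\Omega$ with column space $V$. By
Eq.~\eqref{eq:kerQ} and Lemma~\ref{lem:omega}(1), it has the form
$\{z_0+\chi_v:v\in\mathcal D\}$, where $\mathcal D\subseteq V$ and
$|\mathcal D|=D$. The corresponding diagonal block of $\Theta(f)$ is
$\theta|\Omega|^{-1}T$, with
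\[
 T_{vv'}=\E_y\,g_\star(y)\,\omega^{(v-v')^Ty}\qquad(v,v'\in\mathcal D).
\]
Equation~\eqref{eq:flat} gives the Hilbert--Schmidt norm
$\|T\|_2^2=D^2p^{-n}$. If $v$ and $v'$ range over all of $V$, the same
formula defines a convolution matrix. It is diagonalized by the characters of
$V$, and its eigenvalues are the averages of $g_\star$ over the cosets of
$V^\perp$. Since $T$ is a submatrix, Eq.~\eqref{eq:gauss} bounds its operator
norm by $|V\cap V^\perp|^{1/2}p^{-s/2}$. Consequently,
\[
 \|T\|_1\ge\frac{\|T\|_2^2}{\|T\|}
 \ge D^2p^{-n+s/2}\,|V\cap V^\perp|^{-1/2}.
\]

\hd{Step 2: Averaging over the blocks.}
The column space of a uniformly chosen block is a uniform $k$-dimensional
subspace. We claim that $\E|V\cap V^\perp|\le p+1$. This is clear for $k=n$.
For $k<n$, a nonzero $v$ with $v^Tv=0$ lies in $V$ with probability
$(p^k-1)/(p^n-1)$. Given this event, $V^\perp$ is a uniform $s$-dimensional
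subspace of $v^\perp$, and it contains $v$ with probability
$(p^s-1)/(p^{n-1}-1)$. Summing over $v$ and using
$(p^k-1)(p^s-1)\le p^n-p$ proves the claim.

There are $|\Omega|/D$ blocks, and the trace norm of a matrix is at least the
sum of the trace norms of disjoint diagonal blocks. Jensen's inequality and
Lemma~\ref{lem:omega}(2) now give
\[
 \|\Theta(f)\|_1\ge\theta D\,p^{-n+s/2}(p+1)^{-1/2}\ge c\,p^{-s/2},
 \qquad c:=\kappa a_p(p+1)^{-1/2}.
\]

\hd{Step 3: Rounding to a balanced predicate.}
Choose $k_p\ge1$ with $p^{-k_p/2}\le c/2$. Since $|\E f|=p^{-n/2}$, we have
$\|\Theta(f-\E f)\|_1\ge cp^{-s/2}/2$ for $k\ge k_p$. Take the real or the
imaginary part of $(f-\E f)/2$, whichever gives the larger trace norm, and
extend it by zero to $\Stab$. The resulting function $t$ satisfies
\[
 |t|\le1,\qquad\E t(X)=0,\qquad
 \bigl\|\E\,t(X)\rho_X^{\otimes k}\bigr\|_1\ge c\,p^{-s/2}/24.
\]
By convexity of the norm, we may take $t$ to be a vertex of the polytope
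defined by the first two conditions. At a vertex, all values but at most one
are $\pm1$. Because $|\Stab|$ is even and the values sum to zero, the
remaining value is an odd integer and is also $\pm1$. Measuring the sign of
$\E\,t(X)\rho_X^{\otimes k}$ guesses $t(X)$ with probability
$\frac12+\frac12\|\E\,t(X)\rho_X^{\otimes k}\|_1$. This proves the assertion
with $c_p=c/48$.
\end{proof}

\subsection{A prior that saves one copy per digit}

\begin{proof}[Proof of Theorem~\ref{thm:main}(4)]
Fix an isotropic subspace $W\subseteq\F_p^{2n}$ of dimension
$d=n-\Delta+3$, so that $3\le d\le n-2$. It contains $l=(p^d-1)/(p-1)\ge7$
lines. Let $N$ be the number of these lines contained in $L_X$. A fixed
isotropic plane lies in $L_X$ with probability
$1/((p^n+1)(p^{n-1}+1))$. Hence
\[
 \Pr\{N=1\}\ge\E N-\E N(N-1)
 =\frac l{p^n+1}\Bigl(1-\frac{l-1}{p^{n-1}+1}\Bigr)
 \ge\frac{p^{d-n-1}}4\ge p^{-\Delta}.
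\]
Let $\pi$ be uniform on the event $N=1$, and put $t(x):=L_x\cap W$. By
symplectic symmetry, all $l$ lines are equally likely.

Measure the commuting observables of $W$ on each of $d+c$ copies. The
outcomes are independent and uniform among the eigenvalue assignments that
agree with the state on $t(x)$. Dividing each later outcome by the first
gives $d+c-1$ independent uniform characters of $W/t(x)$. They fail to
generate its $(d-1)$-dimensional character group with probability at most
$p^{d-1}p^{-(d+c-1)}=p^{-c}$. Otherwise their common kernel in $W$ is $t(x)$.
\end{proof}

\subsection{Partial stabilizer learning from a public list}

A coset $g_0H_U$ consists of the states $\psi_g$ that are fixed by the shifts
along $U$, conjugated by multiplication by $g_0$. Membership in it thus
specifies $\dim U$ stabilizers and their eigenvalues. The frame-assisted
target of \cite{HL} uses the $p^{h_m}$ cosets of a single subgroup $H_U$. We
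use the same number of cosets, but choose a fresh subspace $U$ for each. The
target is the first coset that contains the input, a selection rule familiar
from min-wise hashing \cite{BCFM}.

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(2)]
Put $m=2j$. Let $U$ be spanned by the first $m$ coordinate vectors, and put
$H:=H_U\cong G_{n-m}$ and $N:=|G/H|=p^{h_m}$.

\hd{Step 1: A projector of small rank.}
Partition $\Omega$ into the classes
$\Omega_\zeta:=\{z\in\Omega:z|_H=\zeta\}$, where $\zeta\in\widehat H$. Retain
the nonempty classes for which the Gram matrix of $\zeta$, of size $n-m$, has
corank at least $s$. Define
\[
 \ket{u_\zeta}:=|\Omega_\zeta|^{-1/2}\sum_{z\in\Omega_\zeta}\ket z,\qquad
 M:=\sum_{\zeta\text{ retained}}\ket{u_\zeta}\bra{u_\zeta}.
\]
The Gram map of $H$ is a surjective homomorphism, so (F2) gives
$\Tr M\le\kappa^{-1}p^{-s(s+1)/2}|H|$. By Lemma~\ref{lem:omega}(2),
\begin{equation}
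 \sigma:=\frac{\Tr M}{|\Omega|}\le\frac{p^s}{\kappa a_pN}.
 \label{eq:sigma}
\end{equation}

\hd{Step 2: Its acceptance probability.}
For $g\in H$, the phase $z(g)$ is constant on each class, and so is $\nu(z)$.
Hence $\bra{\Psi_g}M\ket{\Psi_g}$ equals the total $\nu$-mass $q$ of the
retained classes. Let $Y_1$ and $Y_2$ consist of the first $m$ and the last
$n-m$ rows of $Y$. Then
\[
 q=\Pr\{\rank Y=k,\ \rank(Y_2Y_2^T)\le k-m\}.
\]
By Eq.~\eqref{eq:gram-rank}, this event occurs whenever $\ker Y_2$ is a
totally isotropic $j$-dimensional subspace $C\subseteq\F_p^k$ on which $Y_1$
is injective. For a fixed $C$, (F1) shows that this has probability at least
$\kappa^2p^{-(n-m)j}$. Here we use $k-j\le n-m$, which is the hypothesis
$j\le s$.

To count such subspaces, build an ordered basis. After $i<j$ vectors have
been chosen, the orthogonal complement of their span, modulo that span, has
dimension $k-2i\ge3$. By (F4), the next vector has at least $p^{k-2i-3}p^i$
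choices. Each subspace has at most $p^{j^2}$ ordered bases, so there are at
least $p^{jk-3j^2/2-5j/2}$ subspaces. The corresponding events are disjoint,
and therefore
\begin{equation}
 q\ge\kappa^2p^{-js+j^2/2-5j/2}.
 \label{eq:q}
\end{equation}

\hd{Step 3: Random translates.}
For $1\le i\le N$, choose $(g_i,R_i)\in G\times\GL_n(\F_p)$ independently and
uniformly. The unitary $\ket y\mapsto g_i(R_iy)\ket{R_iy}$ maps the states
labeled by $H$ onto those labeled by $S_i:=g_iH_{R_iU}$. Its $k$th tensor
power maps $\ket z$ to $(R_iz)(g_i)\ket{R_iz}$. Let $M_i$ be the conjugate of
$M$ by this tensor power. Then $\bra{\Psi_g}M_i\ket{\Psi_g}=q$ for every
$g\in S_i$.

Work on the span of $\{\ket z:z\in\Omega\}$. Averaging over $g_i$ removes the
off-diagonal entries of $M_i$, and averaging over $R_i$ equalizes the
diagonal entries. Thus $\E M_i=\sigma I$. Since $M_i$ is a projector,
$\E e^{M_i}=(1+(e-1)\sigma)I$. We bound $T:=\sum_iM_i$ by the method of
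Ahlswede and Winter \cite{AW}. Repeated use of the Golden--Thompson inequality
$\Tr e^{A+B}\le\Tr e^Ae^B$, valid for Hermitian $A$ and $B$, gives
$\E\Tr e^T\le|\Omega|e^{2N\sigma}$. Jensen's inequality and
Eq.~\eqref{eq:sigma} then yield
\[
 \E\|T\|\le\Lambda:=\ln|G|+\frac{2p^s}{\kappa a_p}.
\]
Let $\tau$ be the density of $\bigcup_iS_i$ in $G$. We have
$\E\tau=1-(1-1/N)^N\ge1/2$. Hence some realization satisfies
$\tau\ge\|T\|/(2\Lambda)$, and we fix it.

\hd{Step 4: The target and its decoder.}
Identify $G$ with the standard transverse family in $\Stab$. Let $t(x)$ be
the least $i$ such that $x\in S_i$, and give every uncovered state a label of
its own. Each fiber has at most $|H|$ elements, so $P^{(0)}(t)\le p^{-h_m}$.
Complete the effects $M_i/\|T\|$ to a POVM. It succeeds with probability at
least $q/\|T\|$ on every covered state, and the covered states have density
at least $\tau/3$ in $\Stab$. Therefore
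\[
 P^{(k)}(t)\ge\frac{\tau q}{3\|T\|}\ge\frac q{6\Lambda}.
\]
Since $\log_p\Lambda=O_p(n)$, Eq.~\eqref{eq:q} proves
Eq.~\eqref{eq:exp-direct}.
\end{proof}

\subsection{Proof of the exponent identity}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(3)]
In part (1), take $j=\lfloor h/(n+1+\sqrt{2h})\rfloor-2$. Under the stated
scaling, $j=(1+o(1))h/n$ tends to infinity and is $o(n)$. Hence
$-\log_p\mathcal P(n,k,h)\ge(1-o(1))(1-\alpha)h/2$.

In part (2), take the least $j$ with $h_{2j}\ge h$. Then
$j=(1+o(1))h/(2n)=o(n)$. The conditions $j\le n-k$ and $2j<k$ hold for large
$n$ because $0<\alpha<1$. Since $\mathcal P$ is nonincreasing in $h$ and
$n=o(h)$, we obtain
$-\log_p\mathcal P(n,k,h)\le(1+o(1))(1-\alpha)h/2$.
\end{proof}

\section{Conclusions and outlook}

For a uniformly random stabilizer state, a constant advantage over blind
guessing on any single-valued target requires $n-O(1)$ copies. Since $n+O(1)$
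copies identify the state, no choice of such a target saves more than a
constant number of copies. Larger savings require a different model, such as
several acceptable answers for one input or a prior of large deficiency.

Below the threshold, the choice of target does matter. The best advantage on
a balanced bit has order $p^{-(n-k)/2}$ for $k\ge k_p$. In the range
$0<\beta<\min\{\alpha,2(1-\alpha)\}$, selecting stabilizers from a public list
gives a strictly smaller exponent than the frame-assisted task of \cite{HL}
with the same min-entropy bound.

Two questions remain. First, our bounds on $\mathcal P(n,k,\gamma n^2)$ have
exponents that agree to leading order as $\gamma\to0$, but they do not
determine the exponent at fixed $\gamma>0$. Second, the list in
Section~\ref{sec:direct} is exponentially long and is chosen at random. We do
not know whether an efficiently computable target attains the same exponent.

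\begin{thebibliography}{99}
\bibitem{HL} M.~Hayashi and Y.~Lu, Partial stabilizer learning under fixed
commuting constraints and the absence of a copy-rate discount,
arXiv:2609.13923 (2026).
\bibitem{CCLW} R.~Chang, M.~C.~Caro, M.~Larocca and M.~West, Sample-optimal
learning of stabilizer states, arXiv:2609.10974 (2026).
\bibitem{HL2} M.~Hayashi and Y.~Lu, Exact critical curve for uniform
stabilizer-state identification, arXiv:2610.00266 (2026).
\bibitem{BCM} N.~Bansal, M.~C.~Caro and G.~Mahajan, Cloning is as hard as
learning for stabilizer states, arXiv:2604.15269 (2026).
\bibitem{RW} A.~Russell and H.~Wang, How to fool an unbounded adversary with a
short key, EUROCRYPT (2002).
\bibitem{DS} Y.~Dodis and A.~Smith, Entropic security and the encryption of
high entropy messages, Theory of Cryptography Conference (2005).
\bibitem{RXZ} G.~Reeves, J.~Xu and I.~Zadik, The all-or-nothing phenomenon in
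sparse linear regression, Conference on Learning Theory (2019).
\bibitem{GI} D.~Gavinsky and T.~Ito, Quantum fingerprints that keep secrets,
arXiv:1010.5342 (2010).
\bibitem{Mon} A.~Montanaro, Learning stabilizer states by Bell sampling,
arXiv:1707.04012 (2017).
\bibitem{Per} S.~D.~Personick, Application of quantum estimation theory to
analog communication over quantum channels, IEEE Trans. Inf. Theory
\textbf{17}, 240--246 (1971).
\bibitem{LN} R.~Lidl and H.~Niederreiter, \emph{Finite Fields}, 2nd ed.,
Cambridge University Press (1997).
\bibitem{Ihr} F.~Ihringer, Cross-intersecting Erd\H{o}s--Ko--Rado sets in
finite classical polar spaces, arXiv:1409.3606 (2014).
\bibitem{BCFM} A.~Z.~Broder, M.~Charikar, A.~M.~Frieze and M.~Mitzenmacher,
Min-wise independent permutations, J. Comput. Syst. Sci. \textbf{60},
630--659 (2000).
\bibitem{AW} R.~Ahlswede and A.~Winter, Strong converse for identification via
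quantum channels, IEEE Trans. Inf. Theory \textbf{48}, 569--579 (2002).
\end{thebibliography}

\end{document}
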